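# COUNTABILITY OF JUNCTION POINTS FOR QUADRATIC CONTROL PROBLEMS WITH ANALYTIC MEMORY KERNELS AND POINTWISE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic control problems on a bounded interval are studied, in which finitely many pointwise linear inequalities couple the control with an integral operator. The data are analytic, the kernels are analytic up to the diagonal from either side, and the control cost is positive. If an optimal control admits a Lagrange multiplier in the space of measures, as it does under a Slater condition, then it is analytic outside a countable closed set, and the set of active constraints is locally constant there. No finite-dimensional state space, rank condition, or bound on the order of the constraints is needed. Counterexamples mark the limits of this result. Without control cost, every measurable function with values in $[0,1]$ occurs in the unique solution of a linear bottleneck problem with constant data and an entire non-negative convolution kernel. With control cost, a continuous convolution kernel that is analytic except at the origin can produce a Cantor set of junction points.

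**Key words.** Quadratic programming, bottleneck problem, mixed control-state constraint, state constraint, integral equation, junction point, analytic regularity.

**AMS subject classifications.** 49N60, 49K21, 49N10, 90C05

## 1. A class of problems with memory

We study the problem

$$(P)\qquad \text{minimize}\quad f(u)=\frac12\|Su\|_H^2+\int_0^T\Big(a(t)\cdot u(t)+\frac\kappa2|u(t)|^2\Big)dt$$

over $u\in L^2(0,T;\mathbb R^n)$, subject to the $m$ inequalities

$$B(t)u(t)\le c(t)+(Gu)(t)\qquad\text{a.e. in }(0,T).$$

Here $\kappa>0$, $B(t)$ is an $m\times n$ matrix, and $S$ is a bounded linear operator into a real Hilbert space $H$. We put $K=S^\star S$ and call $s(u)=c+Gu-Bu$ the *slack* of $u$. Rows of $B$ or $G$ may vanish or be linearly dependent. Thus box constraints, mixed constraints and pure state constraints can be combined freely.

**Assumption of analyticity.** *The functions $a,c,B$ are analytic on $[0,T]$. The operator $G$ has the form*

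$$(Gu)(t)=\int_0^t g_-(t,r)u(r)\,dr+\int_t^T g_+(t,r)u(r)\,dr,$$

*where $g_-$ and $g_+$ are analytic in neighborhoods of the closed triangles $\{0\le r\le t\le T\}$ and $\{0\le t\le r\le T\}$, respectively. The operator $K$ has the same form.*

Our aim is to show that, under this assumption, an optimal control with a Lagrange multiplier consists of analytic arcs, separated by a countable closed set of junction points.

**Examples.** In the following problems, all bounds are positive and analytic on $[0,T]$.

(i) *Bottleneck problem with memory.* Minimize $f$, where $S$ is a Volterra operator with analytic kernel, subject to

$$0\le u(t)\le b(t),\qquad B(t)u(t)\le c(t)+\int_0^t k(t,r)u(r)\,dr.$$

The analytic matrix $k(t,r)$ gives the capacity provided at time $t$ by an investment made at time $r$.

(ii) *Heating by Gaussian sources.* Let $\Gamma(x,t)$ be the heat kernel of $\mathbb R^N$, let $\vartheta>0$, and let $y_d\in L^2(\mathbb R^N)$. Minimize $\frac12\|y(T)-y_d\|^2+\frac\kappa2\|u\|^2$ subject to

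$$y_t-\Delta y=\sum_{i=1}^n u_i(t)\,\Gamma(x-x_i,\vartheta),\qquad y(0)=0,$$

$$0\le u_i(t)\le b_i(t),\qquad u_i(t)\le c_i(t)+y(x_i,t),\qquad y(\xi_j,t)\le d_j(t),$$

where $\xi_j$ are finitely many sensor positions.

(iii) *Hyperbolic boundary control.* Let $y_d$ be analytic on $[0,T]$ and let $\beta\ge0$. Minimize $\frac12\|y(0,\cdot)-y_d\|^2+\frac\kappa2\|u\|^2$ subject to

$$y_{tt}-y_{xx}+y=0\ \ (x>0),\qquad -y_x(0,t)=u(t),\qquad y(\cdot,0)=y_t(\cdot,0)=0,$$

$$|u(t)|\le b(t),\qquad |\beta u(t)+y(0,t)|\le c(t).$$

Bottleneck problems go back to Bellman [2]. Tyndall [16] and Levinson [8] developed their duality theory, the latter for general Volterra kernels. Tröltzsch [15] proved the existence of square integrable multipliers for quadratic problems with a non-negative smoothing operator $G$. Problem (P) is a vector-valued version of his class on an interval, without sign conditions. Rösch and Tröltzsch [11] used regular multipliers to obtain Lipschitz continuous controls.

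These results do not tell how often the active constraints can change. A finite junction structure is a usual hypothesis in second-order analysis; see [4] for integral equations. Finiteness is known for separated continuous linear programs with analytic data [9], for a related class with constant coefficients [12], and for linear-quadratic ODE problems with polyhedral control constraints [5]. It fails for state constraints of third order [10]. For nonlinear ODEs without state constraints, Sussmann [14] obtained analyticity on an open dense set. Boarotto and Sigalotti [3] obtained smoothness outside a countable set for generic single-input time-optimal problems. All these structure theorems concern finite-dimensional states.

The first contribution of this paper is a countability theorem that needs no such state (Theorem 3.5). In finite dimensions one can count the relations forced by repeated accumulation of junction points, as in [3]. For a general kernel there may be infinitely many independent relations. We use only that their coefficients with respect to control and multiplier lie in a finite-dimensional space. This yields analytic comparison arcs through the points of a supposedly uncountable junction set. An energy estimate then identifies the optimal control with one of these arcs.

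The second contribution is to show that control cost, analyticity on the diagonal, and existence of a multiplier are each indispensable (Section 4). In particular, linear programs of Levinson's type with analytic data can have completely irregular solutions. The boundary control examples of [15] have kernels that are singular on the diagonal and are not covered by our theorem.

## 2. Multipliers and the local optimality system

For a finite $\mathbb R^m$-valued Borel measure $\mu$ on $[0,T]$, put

$$(G^\star\mu)(r)=\int_{(r,T]}g_-(t,r)^\top d\mu(t)+\int_{[0,r]}g_+(t,r)^\top d\mu(t).$$

This is a bounded function.

**Definition.** *Let $\bar u$ be feasible. A finite measure $\mu\ge0$ is a Lagrange multiplier for $\bar u$ if, with $\bar a=a+K\bar u-G^\star\mu$, the following identities of measures hold:*

$$B^\top d\mu=-(\kappa\bar u+\bar a)\,dt,\tag{2.1}$$

$$(c+G\bar u)\cdot d\mu+\bar u\cdot(\kappa\bar u+\bar a)\,dt=0.\tag{2.2}$$

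By (2.1), the measure $B^\top d\mu$ has an $L^2$-density. Hence $Bv\cdot d\mu:=v\cdot B^\top d\mu$ is defined for every $v\in L^2$, and (2.2) is the complementarity condition $s(\bar u)\cdot d\mu=0$. The regular multipliers of [15] are a special case.

The next lemma is standard. Its proof also applies if $\kappa=0$ and the kernels are merely continuous on the two triangles.

**LEMMA 2.1.** *Assume the Slater condition: there are $u_0\in L^2$ and $\delta_0>0$ such that all components of $s(u_0)$ are at least $\delta_0$ a.e. Then every optimal control has a Lagrange multiplier.*

*Proof:* An optimal $\bar u$ is the unique feasible minimizer of $F(u)=(f'(\bar u),u)+\frac12\|u-\bar u\|^2$. Let $u_k$ minimize $F(u)+\frac k2\|s(u)^-\|^2$ on $L^2$, where $s^-=\max(-s,0)$. The minimal values do not exceed $F(\bar u)$. Weak lower semicontinuity therefore gives $u_k\to\bar u$ in $L^2$ and $k\|s(u_k)^-\|^2\to0$.

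The functions $\mu_k=k\,s(u_k)^-$ satisfy $\mu_k\cdot s(u_k)\le0$ and

$$u_k-\bar u+f'(\bar u)+B^\top\mu_k-G^\star\mu_k=0.$$

Testing with $u_0-u_k$ yields

$$\delta_0\|\mu_k\|_{L^1}\le(\mu_k,s(u_0)-s(u_k))=(u_k-\bar u+f'(\bar u),u_0-u_k).$$

Thus a subsequence converges weakly$^\star$ to a measure $\mu\ge0$. The functions $G^\star\mu_k$ converge boundedly to $G^\star\mu$ outside the atoms of $\mu$. Consequently $B^\top\mu_k$ converges in $L^2$, and (2.1) follows. Finally, $Gu_k\to G\bar u$ uniformly and $\mu_k\cdot s(u_k)\to0$ in $L^1$, which gives (2.2). ∎

From now until the end of Section 3, we fix a feasible $\bar u$ with a multiplier $\mu$. Locally, the optimality system is a differential system in a Hilbert space with bounded analytic coefficients.

**LEMMA 2.2.** *All but finitely many $t_*\in(0,T)$ lie in an open interval $I$ with the following properties. The control $\bar u$ is essentially bounded on $I$. There are a Hilbert space $X$, a function $z=(y,p):I\to X\times X$, and functions $\alpha,\gamma,C,D,E$, analytic near $\bar I$, such that on $I$*

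$$dy=E\bar u\,dt,\qquad dp=-C^\star d\mu,\tag{2.3}$$

$$\bar a=\alpha+Dy-E^\star p,\qquad c+G\bar u=\gamma+Cy.\tag{2.4}$$

*Here $E(t):\mathbb R^n\to X$, $C(t):X\to\mathbb R^m$ and $D(t):X\to\mathbb R^n$ are bounded linear operators.*

*Proof:* (i) *Factorization.* Put $j=g_--g_+$. For small $\varrho>0$, this function is holomorphic and bounded for $|t-t_*|,|r-t_*|<4\varrho$. Hence

$$j(t,r)=\sum_{\nu\ge0}j_\nu(t)\Big(\frac{r-t_*}{2\varrho}\Big)^\nu,\qquad |j_\nu(t)|\le \text{const}\cdot 2^{-\nu}.$$

Let $I=(t_-,t_+)$ with $t_\pm=t_*\pm\varrho$, let $X=\ell^2(\mathbb N_0;\mathbb R^n)$, and set

$$E(r)u=\Big(\Big(\frac{r-t_*}{2\varrho}\Big)^\nu u\Big)_{\nu\ge0},\qquad C(t)y=\sum_\nu j_\nu(t)y_\nu.$$

Then $j(t,r)=C(t)E(r)$. Define

$$y(t)=\int_{t_-}^tE\bar u\,dr,\qquad p(t)=\int_{(t,t_+]}C^\star d\mu.$$

For $t,r\in I$ we have

$$(G\bar u)(t)-C(t)y(t)=\int_0^{t_-}g_-(t,r)\bar u(r)\,dr+\int_{t_-}^Tg_+(t,r)\bar u(r)\,dr,$$

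$$(G^\star\mu)(r)-E(r)^\star p(r)=\int_{(t_+,T]}g_-(t,r)^\top d\mu(t)+\int_{[0,t_+]}g_+(t,r)^\top d\mu(t).$$

Both right-hand sides are analytic near $\bar I$ if $\varrho$ is small. The operator $K$ is treated like $G$, with the same $E$, and provides $D$. This proves (2.3) and (2.4).

(ii) *Boundedness.* Consider the Gram determinants of all sets of rows of $B(t)$. Those that do not vanish identically have finitely many zeros. We exclude these points and choose $\bar I$ free of them.

The absolutely continuous parts of (2.1) and (2.2) show that, for a.e. $t$, the vector $\bar u(t)$ is the projection of $-\bar a(t)/\kappa$ onto $\{u:B(t)u\le(c+G\bar u)(t)\}$. It is therefore also the projection onto an affine subspace defined by linearly independent active rows. The corresponding Gram matrices have bounded inverses on $I$, and $\bar a$ and $c+G\bar u$ are bounded. ∎

In particular, $y$ is Lipschitz continuous, and $z$ is continuous at every point that is not an atom of $\mu$.

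For $\zeta=(\eta,\pi)\in X\times X$ and $w=(u,\lambda)\in\mathbb R^{n+m}$, we write

$$\tilde a(t,\zeta)=\alpha+D\eta-E^\star\pi,\qquad \tilde c(t,\zeta)=\gamma+C\eta,\qquad N(t)w=(Eu,-C^\star\lambda).$$

Let $W(t,\zeta)$ be the set of all $w$ such that

$$\kappa u+\tilde a(t,\zeta)+B(t)^\top\lambda=0,\qquad \lambda\ge0,\qquad s:=\tilde c(t,\zeta)-B(t)u\ge0,\qquad s\cdot\lambda=0.\tag{2.5}$$

An *analytic arc* is an analytic solution $(\zeta,w)$ of $\zeta'=Nw$, $w\in W(t,\zeta)$ on a subinterval of $I$.

## 3. Countability of the junction set

We begin with a principle for propagating linear constraints. It is a Hilbert space form of the differentiation procedure behind Silverman's structure algorithm [13].

Consider any system $\zeta'=N(t)w$ on an open interval $J$, with $\zeta$ in a Hilbert space, $w$ finite-dimensional and $N$ analytic. A *relation* is a scalar function

$$\rho(t,\zeta,w)=\rho^0(t)+\langle\rho^1(t),\zeta\rangle+\rho^\sharp(t)\cdot w$$

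with coefficients analytic on $J$. We call $\rho^\sharp$ its *symbol*. If $\rho^\sharp\equiv0$, then $\rho$ is a *state relation*, and its *derivative* is the relation

$$\dot\rho=(\rho^0)'+\langle(\rho^1)',\zeta\rangle+N^\star\rho^1\cdot w.$$

A set $\mathcal R$ of relations is *complete* if it is a module over the analytic functions on $J$ and contains the derivative of each of its state relations. Its *rank* is the largest number of its elements whose symbols are linearly independent at some point of $J$.

**LEMMA 3.1.** *Let $\mathcal R$ be complete of rank $\ell$, and let $\rho_1,\dots,\rho_\ell\in\mathcal R$ have independent symbols at $t_0$. Let $(\zeta,w)$ be an analytic solution of $\zeta'=Nw$ on an open subinterval containing $t_0$, along which $\rho_1,\dots,\rho_\ell$ vanish. If all state relations in $\mathcal R$ vanish at $(t_0,\zeta(t_0))$, then all relations in $\mathcal R$ vanish along $(\zeta,w)$.*

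*Proof:* Let $g$ be the Gram determinant of the symbols of the $\rho_i$, with $g=1$ if $\ell=0$. For $\rho\in\mathcal R$, Cramer's rule gives analytic functions $g_i$ with $g\rho^\sharp=\sum g_i\rho_i^\sharp$. This holds where $g\ne0$, and hence on all of $J$. Thus $g\rho-\sum g_i\rho_i$ is a state relation in $\mathcal R$, and it equals $g\rho$ along the solution.

Let $\mathcal F$ be the set of functions obtained by evaluating the state relations of $\mathcal R$ along the solution. These functions are analytic and vanish at $t_0$. By the preceding paragraph, $\varphi\in\mathcal F$ implies $g\varphi'\in\mathcal F$. If $\mathcal F\neq\{0\}$, choose $\varphi\ne0$ in $\mathcal F$ with the smallest order of vanishing at $t_0$. Since $g(t_0)\ne0$, the function $g\varphi'$ has smaller order, a contradiction. Hence $\mathcal F=\{0\}$, and every $\rho\in\mathcal R$ vanishes along the solution. ∎

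We return to the system of Lemma 2.2. In the next three lemmas, $Z\subset I$ is a non-empty set that has no isolated points and contains no atom of $\mu$. To *shrink* an open interval that meets $Z$ means to replace it by an open subinterval that still meets $Z$. By shrinking, we can avoid the zeros of finitely many analytic functions that do not vanish identically.

For an open interval $J\subset I$ meeting $Z$, let $\mathcal I(J)$ be the set of state relations on $J$ that vanish at $(\tau,z(\tau))$ for all $\tau\in Z\cap J$. Let $\mathcal R(J)$ be the module generated by $\mathcal I(J)$ and the derivatives of its elements. The averaging in the next proof is the one familiar from sliding motions [7].

**LEMMA 3.2.** *Given $\tau\in Z\cap J$ and finitely many relations in $\mathcal R(J)$, there is $w\in W(\tau,z(\tau))$ such that all of them vanish at $(\tau,z(\tau),w)$. Consequently, the state relations in $\mathcal R(J)$ are exactly the elements of $\mathcal I(J)$, and $\mathcal R(J)$ is complete.*

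*Proof:* It suffices to treat the derivatives of finitely many $\varphi_i\in\mathcal I(J)$. Choose $t_k\in Z\setminus\{\tau\}$ tending to $\tau$, and let $\Delta_k$ be the interval between $\tau$ and $t_k$. Define $w_k=(u_k,\lambda_k)$ by

$$u_k=\frac1{|\Delta_k|}\int_{\Delta_k}\bar u\,dt,\qquad \lambda_k=\frac{\mu(\Delta_k)}{|\Delta_k|}\ge0.$$

Write $a_0,c_0,B_0$ for the values of $\tilde a,\tilde c,B$ at $(\tau,z(\tau))$.

Freezing a Lipschitz coefficient at $\tau$ changes an average with respect to $\mu$ by $O(|\mu(\Delta_k)|)=o(1)$. This applies to $B$, $C$ and $\tilde c(t,z(t))$. Moreover, $\bar u$ is bounded and $\bar a$ is continuous at $\tau$. Averaging (2.1), the constraints and (2.2), and using Jensen's inequality, we obtain

$$\kappa u_k+a_0+B_0^\top\lambda_k=o(1),\qquad B_0u_k\le c_0+o(1),$$

$$c_0\cdot\lambda_k+\kappa|u_k|^2+a_0\cdot u_k\le o(1).$$

Dividing $\varphi_i(t_k,z(t_k))-\varphi_i(\tau,z(\tau))=0$ by $t_k-\tau$ and using (2.3), we find in the same way

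$$\dot\varphi_i(\tau,z(\tau),w_k)=o(1).$$

Along a subsequence, $u_k\to u$. With this $u$ inserted, the conditions above form a finite linear system for $\lambda\ge0$ that is solvable up to arbitrarily small errors. The right-hand sides for which such a system is solvable form a closed polyhedral cone. Hence there is an exact solution $\lambda$. It satisfies

$$0\le(c_0-B_0u)\cdot\lambda=c_0\cdot\lambda+\kappa|u|^2+a_0\cdot u\le0.$$

Therefore $w=(u,\lambda)$ belongs to $W(\tau,z(\tau))$. ∎

**LEMMA 3.3 (Comparison arcs).** *There are an open interval $J\subset I$ meeting $Z$, a set $A\subset\{1,\dots,m\}$ and $\delta>0$ with the following property. For every $\tau\in Z\cap J$ there is an analytic arc $(z^\tau,w^\tau)$ on $J$ with $z^\tau(\tau)=z(\tau)$, whose slack satisfies*

$$s_j^\tau\equiv0\quad(j\in A),\qquad s_j^\tau\ge\delta\quad(j\notin A).$$

*The arcs depend continuously on $\tau$, uniformly on $J$.*

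*Proof:* (i) *Maximal rank.* The rank of $\mathcal R(J)$ is at most $n+m$. Choose $J$ for which it has the largest possible value $\ell$, together with corresponding relations $\rho_1,\dots,\rho_\ell$. After shrinking, their symbols are independent throughout $J$. The rank remains $\ell$ under any further shrinking.

(ii) *A feedback law.* Decide for each $j$ whether $s_j=0$ or $\lambda_j=0$ is imposed in (2.5), and add the equations $\rho_1=\dots=\rho_\ell=0$. Writing each equation as two inequalities, we obtain finitely many systems

$$M(t)w\le b(t,\zeta).\tag{3.1}$$

Here $M$ is analytic and the components of $b$ are state relations.

By Lemma 3.2, for each $\tau\in Z\cap J$ one of these systems is solvable at $(\tau,z(\tau))$. A minimal face of its solution set is an affine subspace $\{w:M_Pw=b_P\}$, where $P$ is a linearly independent set of rows. We can choose $P$ to contain the rows $\rho_1,\dots,\rho_\ell$, because these are independent and active. The point

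$$\hat w(t,\zeta)=M_P(t)^\top\big(M_P(t)M_P(t)^\top\big)^{-1}b_P(t,\zeta)\tag{3.2}$$

then solves (3.1) at $(\tau,z(\tau))$. If $P$ is empty, we put $\hat w=0$.

Shrink $J$ so that each of the finitely many Gram determinants in (3.2) either vanishes identically or has no zero. For each choice of a system and a set $P$ of the latter kind, consider the points $\tau\in Z\cap J$ at which (3.2) solves (3.1). These sets are relatively closed, since $z$ is continuous on $Z$, and they form a finite cover of $Z\cap J$. One of them therefore has a relative interior point.

After shrinking, a single choice works on all of $Z\cap J$. The components of $h=b-M\hat w$ are state relations, and

$$h(\tau,z(\tau))\ge0\quad(\tau\in Z\cap J),\qquad \rho_i(t,\zeta,\hat w(t,\zeta))\equiv0.$$

(iii) *Preservation of the inequalities.* Choose $\tau_0\in Z\cap J$ at which the number of positive components of $h(\tau,z(\tau))$ is largest. Shrink $J$ around $\tau_0$ so that these components stay positive on $Z\cap J$. All other components then belong to $\mathcal I(J)$.

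For $\tau\in Z\cap J$, let $z^\tau$ solve

$$\zeta'=N(t)\hat w(t,\zeta),\qquad \zeta(\tau)=z(\tau),$$

and put $w^\tau=\hat w(t,z^\tau)$. This is an affine differential equation whose coefficients are analytic families of bounded operators. Its solution exists on $J$, is analytic, and depends continuously on $\tau$, uniformly on compact subintervals.

By Lemmas 3.1 and 3.2, all elements of $\mathcal I(J)$ vanish along $z^\tau$. The remaining components of $h(t,z^\tau(t))$ are at least some $\delta>0$ when $t$ and $\tau$ are close to $\tau_0$. We finally replace $J$ by such a relatively compact neighborhood of $\tau_0$. Then (3.1) holds along $(z^\tau,w^\tau)$, so this pair is an analytic arc. Each slack is a component of $h$, which gives the set $A$. ∎

Call an analytic pair $(\eta,v)$ a *tangential variation* if

$$\eta'=Ev,\qquad (C\eta-Bv)_j=0\quad(j\in A).$$

**LEMMA 3.4.** *There are an open interval $J'\subset J$ meeting $Z$ and a constant $L$ with the following property. For every tangential variation $(\eta,v)$ on $J$ and every $t_0\in J'$, there is a tangential variation $(\hat\eta,\hat v)$ on $J'$ such that*

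$$\hat\eta(t_0)=\eta(t_0),\qquad \sup_{J'}\big(|\hat\eta|+|\hat v|\big)\le L\,|\eta(t_0)|.$$

*Proof:* For the system $\eta'=Ev$, consider the relations with $\rho^0=0$ that vanish along all tangential variations on $J$. They form a complete set, which contains $(C\eta-Bv)_j$ for $j\in A$. Choose relations $\rho_1,\dots,\rho_\ell$ realizing its rank. Choose $J'$ with compact closure in $J$ such that their symbols are independent on this closure.

The least-norm solution $v$ of $\rho_1=\dots=\rho_\ell=0$ has the form $v=F(t)\eta$, with $F$ analytic and bounded on $J'$. Solve $\hat\eta'=EF\hat\eta$, $\hat\eta(t_0)=\eta(t_0)$, and put $\hat v=F\hat\eta$. Lemma 3.1 shows that this variation is tangential. Gronwall's inequality gives the estimate. ∎

**THEOREM 3.5.** *Let $\kappa>0$, let the assumption of analyticity hold, and let $\bar u$ be a feasible control of (P) that has a Lagrange multiplier. Then there is an at most countable closed set $\Sigma\subset[0,T]$ such that, on each component of $(0,T)\setminus\Sigma$, the control $\bar u$ coincides a.e. with an analytic function, and each component of its slack is either identically zero or everywhere positive.*

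*In particular, this is true for the optimal control whenever the Slater condition holds.*

*Proof:* Let $\Sigma_0$ be the set of points in $(0,T)$ having no neighborhood on which $\bar u$ coincides a.e. with an analytic function. Suppose that $\Sigma_0$ is uncountable. Remove from it the atoms of $\mu$ and the exceptional points of Lemma 2.2. The remainder is uncountable and hence has a non-empty subset without isolated points. Apply Lemma 2.2 at a point of this subset, and let $Z$ be the intersection of the subset with $I$.

Take $J,J',A,\delta$ from Lemmas 3.3 and 3.4, and fix $\tau_0\in Z\cap J'$. Arbitrarily close to $\tau_0$ there are points $t_1<t_2$ of $Z$ with a third point of $Z$ between them. We show that $\bar u$ is analytic on $(t_1,t_2)$ if they are close enough, which is a contradiction.

(i) *An integral identity.* Put $\Delta=[t_1,t_2]$ and $\varepsilon=t_2-t_1$. In the rest of the argument, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Delta)$, and $L$ denotes constants independent of $t_1,t_2$.

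For $i=1,2$, let $y^i,p^i,u^i,\lambda^i,s^i$ be the components and the slack of the comparison arc through $z(t_i)$. Set

$$v^i=\bar u-u^i,\qquad \eta^i=y-y^i,\qquad \pi^i=p-p^i,\qquad \Theta^2=\|v^1\|^2+\|v^2\|^2.$$

Both $\eta^i$ and $\pi^i$ vanish at $t_i$. In particular,

$$\sup_\Delta|\eta^i|\le L\sqrt\varepsilon\,\Theta.\tag{3.3}$$

Subtracting the stationarity conditions gives

$$E^\star\pi^i\,dt=(\kappa v^i+D\eta^i)\,dt+B^\top(d\mu-\lambda^i\,dt).$$

Let $\eta'=Ev$ with bounded $v$, and suppose that $\eta$ vanishes at the other endpoint $t_{3-i}$. Then $\langle\eta,\pi^i\rangle$ vanishes at both ends of $\Delta$. Integration by parts and (2.3) yield

$$\kappa(v,v^i)+(v,D\eta^i)=\int_\Delta(C\eta-Bv)\cdot(d\mu-\lambda^i\,dt).\tag{3.4}$$

(ii) *Use of complementarity.* Take $i=1$ and $(\eta,v)=(\eta^2,v^2)$. Then $C\eta-Bv=s(\bar u)-s^2$. We have $s(\bar u)\cdot d\mu=0$ and $s(\bar u)\cdot\lambda^1\ge0$. Also $s^2\cdot\lambda^1=0$, because $\lambda^1_j=0$ for $j\notin A$. With

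$$\mu_0=\sum_{j\notin A}\mu_j(\Delta),$$

the right-hand side of (3.4) is therefore at most $-\delta\mu_0$. By (3.3),

$$\kappa(v^1,v^2)+\delta\mu_0\le L\varepsilon\Theta^2.$$

Since $(v^1,v^2)\ge-\Theta^2/2$, it follows that

$$(v^1,v^2)\le L\varepsilon\Theta^2,\qquad \mu_0\le L\Theta^2.\tag{3.5}$$

(iii) *Comparison of the two arcs.* The pair

$$(y^2-y^1,\;u^2-u^1)=(\eta^1-\eta^2,\;v^1-v^2)$$

is a tangential variation on $J$. Fix $i$ and apply Lemma 3.4 to it with $t_0=t_{3-i}$. By (3.3), the resulting $\hat\eta,\hat v$ are bounded by $L\sqrt\varepsilon\,\Theta$. In particular, $\|\hat v\|\le L\varepsilon\Theta$.

We insert

$$\eta=\eta^1-\eta^2-\hat\eta,\qquad v=v^1-v^2-\hat v$$

in (3.4). The components of $C\eta-Bv$ with index in $A$ vanish. The others are bounded by

$$\omega=\sup_\Delta|s^2-s^1|+L\sqrt\varepsilon\,\Theta,$$

and the corresponding components of $\lambda^i$ are zero. Hence, by (3.5),

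$$\kappa\,|(v^1-v^2,v^i)|\le L\varepsilon\Theta^2+\omega\mu_0\le L(\varepsilon+\omega)\Theta^2,\qquad i=1,2.\tag{3.6}$$

(iv) *Conclusion.* From (3.5) and (3.6) we obtain

$$\Theta^2=(v^1-v^2,v^1)-(v^1-v^2,v^2)+2(v^1,v^2)\le L(\varepsilon+\omega)\Theta^2.$$

As $t_1,t_2\to\tau_0$, both $\varepsilon$ and $\omega$ tend to zero, by the continuous dependence in Lemma 3.3. Thus $\Theta=0$ for $t_1,t_2$ close to $\tau_0$, and $\bar u=u^1$ a.e. on $\Delta$. This is the desired contradiction.

Hence $\Sigma_0$ is at most countable. It is relatively closed in $(0,T)$. On each component of its complement the slack is analytic, by part (i) of the proof of Lemma 2.2. We obtain $\Sigma$ by adding the points $0,T$ and the isolated zeros of the slack components on these intervals. The last assertion follows from Lemma 2.1. ∎

**Remark.** The proof uses neither symmetry nor positivity of $K$. The theorem therefore holds for every feasible solution of (2.1), (2.2) with any operator $K$ satisfying the assumption of analyticity. This includes Karush-Kuhn-Tucker points of nonconvex quadratic problems.

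## 4. Necessity of the assumptions

### 4.1. The case $\kappa=0$

For linear programs the conclusion fails completely, even under the sign conditions of Tyndall and Levinson.

**THEOREM 4.1.** *Let $\theta:(0,1)\to[0,1]$ be measurable. There is a program*

$$\max\int_0^2u_3\,dt,\qquad u\ge0,\qquad Bu(t)\le c+\int_0^tk(t-r)u(r)\,dr,$$

*with three controls and six rows, whose unique solution satisfies $u_1=\theta$ a.e. on $(0,1)$. Here $B\ge0$ and $c>0$ are constant, $k$ is entire and non-negative on $\mathbb R$, the feasible set is bounded in $L^\infty$, and the Slater condition holds.*

*Proof:* Put $k_0=0$, $k_1=-k_2=1$ and $k_3=-k_4=e^{-t^2}$. Define

$$\psi_0(t)=1+t,\qquad \psi_i(t)=2-\int_0^1k_i(t-r)\theta(r)\,dr\quad(i=1,\dots,4).$$

These functions are entire. They satisfy $\psi_i(0)\ge1$, and $|\psi_i'|\le1$ on $\mathbb R$. We impose $u_1+u_2\le1$ and, for $i=0,\dots,4$,

$$u_3(t)\le\psi_i(0)+\int_0^t\big[(3+\psi_i'+k_i)(t-r)\,u_1(r)+(3+\psi_i')(t-r)\,u_2(r)\big]dr.\tag{4.1}$$

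The displayed kernels are at least $1$. The feasible set is bounded, and $(\frac14,\frac14,\frac12)$ is a Slater point.

Replacing $u_2$ by $1-u_1$ raises every right-hand side in (4.1) by at least $\int_0^t(1-u_1-u_2)\,dr$. A control can therefore be strictly improved unless $u_1+u_2=1$ and $u_3$ equals the least of the right-hand sides. In that case

$$u_3(t)=3t+\min\{1+t,\;2-|e_1(t)|,\;2-|e_3(t)|\},$$

where

$$e_i(t)=\int_0^tk_i(t-r)u_1(r)\,dr-\int_0^1k_i(t-r)\theta(r)\,dr.$$

Thus $u_3\le3t+\min\{1+t,2\}$. Equality holds if $u_1$ is the extension of $\theta$ by zero, because then $|e_i(t)|\le\max\{1-t,0\}$. This control is optimal.

Every optimal control must consequently satisfy $e_1=e_3=0$ on $(1,2)$. The first identity gives $u_1=0$ there. The second then shows that the entire function

$$t\mapsto\int_0^1e^{-(t-r)^2}(u_1-\theta)(r)\,dr$$

vanishes on $(1,2)$, and hence everywhere. Taking Fourier transforms, we obtain $u_1=\theta$ on $(0,1)$. This also determines $u_2$ and $u_3$. ∎

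### 4.2. Problems without multipliers

Let $\theta\in L^2(0,T)$ be arbitrary. The equation

$$\int_0^Te^{-(t-r)^2}u(r)\,dr=\int_0^Te^{-(t-r)^2}\theta(r)\,dr,\qquad t\in(0,T),$$

is a pair of constraints with analytic data, and its only solution is $u=\theta$. Hence the existence of a multiplier cannot be omitted from Theorem 3.5, even if $\kappa>0$.

### 4.3. Kernels that are not analytic on the diagonal

The next example adapts two ideas from the theory of interaction energies. Strong short-range repulsion excludes isolated atoms [1], and a hierarchy of length scales can produce fractal supports [6].

**THEOREM 4.2.** *There is a positive, even, continuous function $k$ on $\mathbb R$, analytic on $\mathbb R\setminus\{0\}$, with the following property. For the solution of*

$$\min\frac12\int_0^1u^2\,dt,\qquad \int_0^1k(t-r)u(r)\,dr\ge\psi(t):=t(1-t)-\frac18,$$

*the active set has measure zero and contains a Cantor set. The Slater condition is satisfied.*

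*Proof:* (i) *Stability.* For every positive, even, continuous kernel, large constants are Slater points. By Lemma 2.1, the solution is $\bar u=k*\mu\ge0$, where $\mu$ is supported in the active set $\mathcal A(k)$. Since $\psi(\frac12)>0$, we have $\mu\ne0$. Since $\psi(0)=\psi(1)<0$, we have $\mathcal A(k)\subset(0,1)$.

Suppose that such kernels $k_j$ converge uniformly to $k$, and let $\bar u_j$ be their solutions. Adding constants that tend to zero makes $\bar u$ feasible for $k_j$, so $\limsup\|\bar u_j\|\le\|\bar u\|$. Weak limits of $\bar u_j$ are feasible for $k$. Hence $\bar u_j\to\bar u$ in $L^2$, and the slacks converge uniformly. For each $\nu$, the condition $|\mathcal A(k)|<1/\nu$ is therefore open in the uniform norm.

(ii) *Construction.* Put $q_w(t)=(1+t^2/w^2)^{-1}$ and

$$k=\sum_{\nu\ge1}\varepsilon_\nu q_{w_\nu},\qquad w_\nu=\varepsilon_\nu^2,\qquad \varepsilon_1=1.$$

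Suppose that $\varepsilon_1,\dots,\varepsilon_\nu$ have been chosen. For the corresponding partial sum, the left-hand side of the constraint is bounded and analytic on $\mathbb R$. It cannot coincide with $\psi$, so the active set is finite. By (i), there is $\delta_\nu>0$ such that all kernels within distance $\delta_\nu$ have an active set of measure less than $1/\nu$. Choose $0<\varepsilon_{\nu+1}\le\frac12\min\{\varepsilon_\nu,\delta_\nu\}$. The resulting $k$ satisfies $|\mathcal A(k)|=0$.

The series converges uniformly in the complex double sector $\operatorname{Re}t^2\ge0$. Thus $k$ is continuous on $\mathbb R$ and analytic away from $0$, and its derivatives are bounded outside any neighborhood of $0$. It is also integrable.

(iii) *The support of $\mu$ has no isolated points.* The convolution law for Poisson kernels gives

$$R:=k*k=\pi\sum_{\nu,l}\varepsilon_\nu\varepsilon_l\,\frac{w_\nu w_l}{w_\nu+w_l}\;q_{w_\nu+w_l}.$$

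This function is again analytic away from $0$. Keeping only the terms with $l=\nu$ and using monotone convergence, we find

$$\lim_{x\to0}\frac{R(0)-R(x)}{x^2}\ge\sum_\nu\frac{\pi\varepsilon_\nu^2}{8w_\nu}=\infty.\tag{4.2}$$

On $(0,1)$, the slack is

$$s(t)=(R*\mu)(t)-\int_{\mathbb R\setminus(0,1)}k(t-r)(k*\mu)(r)\,dr-\psi(t),$$

and the last two terms are smooth. If $t_0$ were an isolated point of $\operatorname{supp}\mu$, then $s(t_0)=0$ and

$$s(t_0+x)+s(t_0-x)=-2\mu(\{t_0\})\big(R(0)-R(x)\big)+O(x^2).$$

By (4.2), this is negative for small $x\neq0$, which contradicts feasibility. Hence $\operatorname{supp}\mu$ is non-empty, compact, perfect and of measure zero. ∎

### 4.4. Infinite junction sets

In Theorem 3.5, "countable" cannot be replaced by "finite". Robbins [10] showed that minimizing $\int(y+\frac12u^2)\,dt$ subject to $y'''=u$ and $y\ge0$ leads, for suitable initial data, to contact points that accumulate in finite time. This is a problem of type (P) with a polynomial kernel. Our proof gives no finite bound on the depth to which such accumulations can be nested.

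## 5. Application to the examples (i)–(iii)

In each example, $f$ is strongly convex. Once the Slater condition and the assumption of analyticity are verified, there is a unique optimal control and Theorem 3.5 applies to it.

### 5.1. The bottleneck problem (i)

A sufficiently small positive constant control is a Slater point, regardless of the signs of $B$ and $k$. If $S$ has the kernel $\sigma$, analytic near the closed lower triangle, then $K$ has the kernel

$$\int_{\max\{t,r\}}^T\sigma(\xi,t)^\top\sigma(\xi,r)\,d\xi,\tag{5.1}$$

which is analytic near both closed triangles. The optimal plan is thus analytic, and the set of exhausted resources is locally constant, outside a countable closed set. By Theorem 4.1, no such conclusion holds for $\kappa=0$.

### 5.2. The heating problem (ii)

The state is

$$y(x,t)=\sum_i\int_0^t\Gamma(x-x_i,t-r+\vartheta)\,u_i(r)\,dr.$$

Since $\vartheta>0$, the kernels in the constraints are analytic up to the diagonal. The kernel of $K$ has the entries $\Gamma(x_i-x_j,\,2T-t-r+2\vartheta)$, and

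$$a_i(t)=-\int_{\mathbb R^N}\Gamma(x-x_i,T-t+\vartheta)\,y_d(x)\,dx.$$

These functions are analytic for every $y_d\in L^2(\mathbb R^N)$. Small positive constants are again Slater points. Hence, for each sensor, the set of times at which the temperature bound is attained has an at most countable boundary. This holds in every space dimension, and also when there are more sensors than controls.

### 5.3. The hyperbolic problem (iii)

The Laplace transform gives

$$y(0,t)=\int_0^tJ_0(t-r)\,u(r)\,dr,$$

where $J_0$ is the Bessel function of order zero. This kernel is entire, $K$ is given by (5.1), and $a=-S^\star y_d$ is analytic. The control $u=0$ is a Slater point.

Here the control constraints and the mixed constraints are both two-sided, the configuration for which regularity of multipliers was left open in [15, Section 4.5]. Theorem 3.5 requires only a measure. The optimal boundary control is therefore analytic outside a countable closed set for every $\beta\ge0$, including the pure state constraint $\beta=0$.
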